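# Treewidth and the Exactness of Dissipativity-Based Gain Certificates for Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity-based co-design bounds the $L_2$-gain of a network by a linear matrix inequality (LMI) that uses only the supply rates of the subsystems. The bound is exact for arbitrarily time-varying subsystems and can be conservative for time-invariant ones. We ask how much time variation is needed to attain it on a given topology. We consider discrete-time networks with a static real interconnection, a disturbance at every input, and all outputs as performance outputs. The supply rates are quadratic, with positive definite input block and negative definite output block. If the topology has treewidth $k$ and each subsystem has at most $n$ inputs and $n$ outputs, linear subsystems of period $n(k+1)$ attain the bound. For single-input single-output subsystems, let $\tau(\mathcal G)$ be the least period that suffices for all such supply rates and all interconnections on an undirected graph $\mathcal G$, with self-loops allowed. We prove that $\sqrt k/\mathrm{polylog}\,k\le\tau(\mathcal G)\le k+1$. The upper bound is attained for every $k\ge2$, the lower bound is tight up to the logarithmic factor, and planar graphs have $\tau=\Theta(k)$. Finally, $\tau(\mathcal G)=1$ exactly when every component has at most four nodes or is a tree with pendant triangles.

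## I. Introduction

Microgrids, platoons and other large networks are often certified compositionally. Each subsystem is summarized by a supply rate, and a weighted sum of these rates bounds the gain of the network [2], [3]. Welikala, Song, Lin and Antsaklis [1] use this certificate to design the controllers and the topology together, trading link cost against certified gain. The certificate is only sufficient, and its conservatism may depend on the topology being chosen. This raises a question: *on a given topology, what kind of subsystems does it take to attain the certified gain?*

Robust control gives answers that do not involve the topology. Constant multipliers are exact for arbitrarily time-varying uncertainty [4], [5], and the scaled upper bound on the structured singular value becomes exact after lifting to sufficiently many copies [6]. For linear time-invariant (LTI) uncertainty, this bound is exact for three full blocks [7]. Troeng [8] showed that for real matrices it is exact for five full blocks and can fail for six. Since performance occupies one block, this covers four subsystems.

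Other results use structure. The scaled bound is exact for positive systems [9], and diagonal stability has exact criteria on acyclic and cactus patterns [10], [11]. Sparsity has also been used to accelerate robustness computations [12]. To our knowledge, these works neither identify all topologies on which the gain certificate is exact nor relate the remaining topologies to a degree of time variation.

The closest techniques concern low-rank solutions of sparse semidefinite programs [13], [14], realizations of graphs in low dimension [15], and the gluing of exact relaxations [16]. We borrow from this literature the use of positive semidefinite stresses and the folding of vectors along a tree decomposition. Its theorems do not directly answer our question. Each supply constraint couples all neighbors of a node, so even a star gives a dense program. For lower bounds, there is only one constraint per node, and it has a special form.

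**Contributions.** Under As. 1 below, for a topology $\mathcal G$ of treewidth $k$:

1. We show that period $n(k+1)$ attains the certified gain when every subsystem has at most $n$ inputs and $n$ outputs, regardless of network size and node degrees (Prop. 1).
2. For scalar ports, we show that every topology requires period $\tilde\Omega(\sqrt k)$, planar topologies require $\Omega(k)$, and for each $k\ge2$ some topology requires $k+1$ (Prop. 2).
3. For scalar ports, we determine all topologies on which the certificate is always exact for LTI subsystems (Prop. 3).

The lower bounds concern exact attainment. They do not estimate the size of the gap at shorter periods.

**Organization.** Section II states the tools and the problem. Sections III and IV prove the upper and lower bounds. Section V treats LTI subsystems, Section VI gives applications, and Section VII concludes.

**Notations.** We write $\mathbb N_N=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, and $|x|_Q^2=x^\top Qx$. The symbol $\tilde\Omega(f(k))$ means at least $cf(k)/\log^Ck$ for absolute constants $c,C>0$. A *block* of a graph is a maximal connected subgraph with no cut node of its own. A *pendant triangle* is a triangle in which two nodes have no other neighbors.

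## II. Preliminaries

### A. Some Useful Lemmas

**Lemma 1** ([17], [18]). If $m$ affine equations on a real symmetric matrix have a positive semidefinite solution, they have one whose rank $d$ satisfies $d(d+1)/2\le m$.

A *tree decomposition* of a graph is a tree of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. The *treewidth* is the least possible size of a largest bag, minus one.

**Lemma 2.** A graph of treewidth $k\ge2$ has:

1. a subgraph of maximum degree at most three and treewidth $\tilde\Omega(k)$ [19];
2. a family of $\tilde\Omega(\sqrt k)$ connected node sets, any two of which intersect or are joined by an edge, with each node in at most two sets [20];
3. if it is planar, a square grid minor of side $\Omega(k)$ [21].

### B. Dissipativity

Subsystem $i\in\mathbb N_N$ has input $u_i$, output $y_i$ and real supply rate
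$$s_i(u_i,y_i)=u_i^\top\mathcal X_i^{11}u_i+2u_i^\top\mathcal X_i^{12}y_i+y_i^\top\mathcal X_i^{22}y_i .$$
We adopt the sign conditions enforced by the local design in [1, Prop. 3].

**Assumption 1.** $\mathcal X_i^{11}>0$ and $\mathcal X_i^{22}<0$ for all $i$.

Completing the square gives
$$s_i=|E_iv_i|^2-|F_iy_i|^2,\qquad v_i=u_i+D_iy_i, \tag{1}$$
where $E_i=(\mathcal X_i^{11})^{1/2}$, $D_i=(\mathcal X_i^{11})^{-1}\mathcal X_i^{12}$ and $F_i=(D_i^\top\mathcal X_i^{11}D_i-\mathcal X_i^{22})^{1/2}$. By As. 1, $\|E_iD_iF_i^{-1}\|<1$.

**Definition 1.** Subsystem $i$ is *$T$-admissible* if it has the form
$$x_i(t+1)=A_i(t)x_i(t)+B_i(t)u_i(t),\qquad y_i(t)=C_i(t)x_i(t)$$
with real $T$-periodic matrices, is exponentially stable, and satisfies $\sum_{t=0}^{t_1}s_i(u_i(t),y_i(t))\ge0$ for all inputs and all $t_1$ when $x_i(0)=0$.

### C. Networked Systems

The subsystems are interconnected by
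$$u=My+w,\qquad z=y .$$
The real matrix $M$ is *supported on* the undirected graph $\mathcal G$ if $M_{ij}=0$ whenever $i\ne j$ are nonadjacent. An *instance* on $\mathcal G$ consists of such an $M$ and supply rates satisfying As. 1. It is *scalar* if all $u_i$ and $y_i$ are scalars.

For the $L_2$-gain specification, the LMI of [1, Co. 3] is equivalent, by a Schur complement, to the existence of $p_i>0$ such that, for all $y,w$,
$$\mathcal L(y,w)\triangleq\gamma^2|w|^2-|y|^2-\sum_ip_is_i\big((My+w)_i,y_i\big)\ge0. \tag{2}$$
Let $\gamma_{\rm LMI}$ be the infimum of such $\gamma>0$, with $\gamma_{\rm LMI}=\infty$ if there is none. Let $\gamma_T$ be the supremum of the gain from $w$ to $z$ over all $T$-admissible subsystems. Summing (2) over time gives $\gamma_T\le\gamma_{\rm LMI}$.

**Definition 2.** The *exactness period* $\tau(\mathcal G)$ is the least $T$ such that $\gamma_T=\gamma_{\rm LMI}$ for every scalar instance on $\mathcal G$.

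## III. Attaining the Certified Gain

### A. Periodic Subsystems as Vector Configurations

A *configuration in $\mathbb R^d$* assigns a vector of $\mathbb R^d$ to each scalar variable. Quadratic forms are evaluated by replacing products with inner products, so they are linear in the Gram matrix of the configuration.

Call $(y,w)$ *feasible* if $y\neq0$ and $s_i((My+w)_i,y_i)\ge0$ for all $i$. Define $g_d\in(0,\infty]$ by
$$1/g_d=\min\{|w|:\ (y,w)\text{ is feasible in }\mathbb R^d,\ |y|=1\}.$$
The minimum exists because the constraint set is closed and, by $\mathcal X_i^{11}>0$, nonempty. The sequence $g_d$ is nondecreasing. It reaches a final value $g_\infty$ once $d$ is at least the number of scalar variables. By (2), $g_\infty\le\gamma_{\rm LMI}$.

The next lemma is a periodic version of the usual frequency-domain argument; compare [6], [7].

**Lemma 3.** $\gamma_T=g_{2T}$, and the supremum defining $\gamma_T$ is attained.

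*Proof.* Stacking $T$ consecutive samples turns a $T$-admissible subsystem into an LTI system with transfer matrix $G_i(\zeta)$. Constant matrices act sample by sample. Put $G=\mathrm{diag}(G_i)$ and $\Phi=G(I-MG)^{-1}$. The loop is well posed by strict causality, and its gain is $\sup_{|\zeta|>1}\|\Phi(\zeta)\|$. Identify $\mathbb C^T$ with $\mathbb R^{2T}$.

For $|\zeta|>1$, apply the dissipation inequality to the real and imaginary parts of the stacked input $\zeta^tu_i$, and let its starting time tend to $-\infty$. This gives $s_i(u_i,G_i(\zeta)u_i)\ge0$. Outside finitely many $\zeta$, the pair $(\Phi(\zeta)w,w)$ is therefore feasible whenever $\Phi(\zeta)w\ne0$. Hence $\gamma_T\le g_{2T}$.

Conversely, take a minimizing configuration in $\mathbb C^T$ and put $u=My+w$. Fix $i$, and let $\xi=E_iv_i$ and $\eta=F_iy_i$, so $|\eta|\le|\xi|$. Let $\zeta_0=\sqrt{-1}$. Every complex number $c$ is the value at $\zeta_0$ of one of the real stable functions
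$$\pm|c|,\qquad \pm|c|\frac{1-a\zeta}{\zeta-a}\quad(-1<a<1),$$
all of which have modulus $|c|$ on the unit circle. Interpolate the entries of $\zeta_0\eta/|\xi|$ and $\xi^*/|\xi|$ in this way by a column $f$ and a row $h$. Put $\Delta=\zeta^{-1}fh$, or $\Delta=0$ if $\xi=0$. Then $\|\Delta\|_\infty\le1$ and $\Delta(\zeta_0)\xi=\eta$. Being strictly proper, $\Delta$ represents a strictly causal $T$-periodic system.

Define subsystem $i$ by the loop $y_i=F_i^{-1}\Delta E_i(u_i+D_iy_i)$. It is stable by the small-gain theorem and dissipative by (1). It also satisfies $G_i(\zeta_0)u_i=y_i$. If the resulting network has finite gain, then $\Phi(I-MG)=G$ gives $\Phi(\zeta_0)w=y$. In either case its gain is at least $g_{2T}$. ∎

### B. Stresses

**Definition 3.** A *stress* on $\mathcal G$ is a positive semidefinite quadratic form
$$\mathcal E(v,y)=\sum_i\big(v_i^\top\alpha_iv_i+y_i^\top\beta_iy_i\big)-2v^\top Wy \tag{3}$$
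with $W$ supported on $\mathcal G$. An *equilibrium* is a nonzero configuration $(v,y)$ with $\mathcal E(v,y)=0$ and $|E_iv_i|=|F_iy_i|$ for all $i$.

In the scalar case, the last conditions read $|v_i|=r_i|y_i|$, and we call $r_i>0$ the *ratio* at node $i$.

**Lemma 4.** Every instance has a stress that has an equilibrium in some dimension, and for which an equilibrium in $\mathbb R^d$ implies $g_d=\gamma_{\rm LMI}$.

*Proof.* Put $H=M+\mathrm{diag}(D_i)$.

*Case 1: $\gamma\triangleq g_\infty<\infty$.* Over all configurations, the vectors $(|y|^2-\gamma^2|w|^2,s_1,\dots,s_N)$ form a convex cone that misses the open positive orthant. Separation gives a nonzero $(p_0,p)\ge0$ with
$$p_0(|y|^2-\gamma^2|w|^2)+\sum_ip_is_i\le0 .$$
Taking $y=0$ shows that $p_0>0$, so normalize $p_0=1$. Taking $w=0$ and $y$ supported at node $i$ shows that $p_i>0$. Thus (2) holds and $\gamma=\gamma_{\rm LMI}$.

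Let $Q_i=p_i\mathcal X_i^{11}$ and $Q=\mathrm{diag}(Q_i)$, and define (3) by
$$\alpha_i=Q_i-\gamma^{-2}Q_i^2,\qquad\beta_i=p_iF_i^2-I,\qquad W=QH. \tag{4}$$
Expanding both sides verifies
$$\mathcal L(y,w)+|v-Hy-w|_Q^2=\mathcal E(v,y)+\gamma^2|w-\gamma^{-2}Qv|^2. \tag{5}$$
Taking $w=\gamma^{-2}Qv$ shows that $\mathcal E\ge0$.

A feasible configuration with $|y|=\gamma|w|$ has $0\le\mathcal L=-\sum_ip_is_i\le0$. Hence all $s_i$ vanish, and (5) shows that $(Hy+w,y)$ is an equilibrium. Conversely, given an equilibrium in $\mathbb R^d$, put $w=\gamma^{-2}Qv$. Then (5) gives $v=Hy+w$ and $\mathcal L=0$. Since all $s_i$ vanish and $y\ne0$, we obtain $|y|=\gamma|w|$ and $g_d=\gamma$.

*Case 2: $g_\infty=\infty$.* Choose a feasible configuration with $w=0$ whose support $S=\{i:y_i\ne0\}$ is minimal, and restrict all variables and matrices to $S$. By compactness, there is a largest $\lambda\ge1$ for which some nonzero configuration satisfies $|E_i(Hy)_i|\ge\lambda|F_iy_i|$ for all $i\in S$. Separation gives a nonzero $p\ge0$ such that
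$$\mathcal L_0(y)\triangleq\sum_{i\in S}p_i\big(|F_iy_i|^2-\lambda^{-2}|E_i(Hy)_i|^2\big)\ge0\quad\text{for all }y .$$

If $p_j=0$, testing $y$ supported at $j$ gives $H_{ij}=0$ whenever $p_i>0$. Restricting the chosen configuration to $\{i:p_i>0\}$ would then preserve feasibility, contrary to minimality. So $p>0$.

With $Q$ as before, put
$$\mathcal E=\mathcal L_0(y)+|v-\lambda^{-1}Hy|_Q^2+\sum_{i\notin S}(|v_i|^2+|y_i|^2).$$
The terms quadratic in $Hy$ cancel, so this is a stress. A configuration attaining $\lambda$, with $v=Hy/\lambda$ on $S$, is an equilibrium. Any equilibrium in $\mathbb R^d$ vanishes outside $S$ and has $v=Hy/\lambda$ on $S$. It is therefore feasible with $w=0$, and $g_d=\infty$. ∎

### C. The Upper Bound

**Proposition 1.** Consider an instance on a graph with $N$ nodes and treewidth $k$, in which each subsystem has at most $n$ inputs and $n$ outputs. If
$$T\ge\min\big\{n(k+1),\ \sqrt{(N+1)/2}\big\},$$
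then some $T$-admissible subsystems give the network a gain of exactly $\gamma_{\rm LMI}$. In particular, $\tau(\mathcal G)\le k+1$.

*Proof.* By Lms. 3 and 4, it suffices to move an equilibrium into $\mathbb R^{2T}$.

Suppose $T\ge n(k+1)$, and root a tree decomposition with bags of size at most $k+1$. Each bag carries at most $2T$ vectors. Map the span of the root bag isometrically into $\mathbb R^{2T}$. In each subsequent bag, the vectors already placed all belong to its parent, so they have been placed isometrically. Extend that isometry to the span of the bag. The resulting configuration preserves all inner products within bags. These determine (3) and all the norms in Def. 3, so it is an equilibrium.

Suppose instead that $T\ge\sqrt{(N+1)/2}$. Apply Lm. 1 to Gram matrices with range in $\ker\mathcal E$, subject to the $N$ norm equations and unit trace. This gives an equilibrium of rank $d<\sqrt{2(N+1)}\le2T$. ∎

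**Remark 1.** The bound in terms of $N$ is the rank argument used in [8]. The treewidth bound depends on passing to a stress. Folding need not preserve a linear equation that involves all neighbors of a node. It does preserve $\mathcal E=0$, and by (5) this restores the interconnection equation.

## IV. Topologies That Require Long Periods

### A. Building Blocks

In this section and the next, all ports are scalar. We first show that stresses can be turned back into instances.

**Lemma 5.** Suppose a subgraph of $\mathcal G$ carries a stress with all $\alpha_i,\beta_i>0$, and ratios $r_i$, for which there is an equilibrium but none in $\mathbb R^{2T}$. Then $\tau(\mathcal G)>T$.

*Proof.* Add $v_i^2+y_i^2$, with ratio one, at each node outside the subgraph. The number $\theta_i=\alpha_ir_i^2/\beta_i$ is unchanged by rescaling $v_i$ and $y_i$. Choose $p_i\in(0,1)$ with $1-p_i<\theta_i$, and define $\rho_i>0$ by
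$$p_i\rho_i^2=\frac{\theta_i}{\theta_i-1+p_i}>1 .$$
Rescale the variables so that $\alpha_i=p_i(1-p_i)$ and $\beta_i=p_i\rho_i^2-1$. By invariance of $\theta_i$, the ratio becomes $\rho_i$.

The stress is now (4) for $\gamma=1$, $s_i=u_i^2-\rho_i^2y_i^2$ and $M=\mathrm{diag}(p_i)^{-1}W$. Identity (5) gives (2). As in Case 1 of Lm. 4, $g_d=1$ exactly when there is an equilibrium in $\mathbb R^d$. Hence $g_d<1=\gamma_{\rm LMI}$ for all $d\le2T$, and Lm. 3 applies. ∎

Call $v_i$ and $y_i$ the two *slots* of node $i$. Our stresses will be sums of squares in which every slot in use appears, so $\alpha_i,\beta_i>0$ holds automatically. We use three building blocks.

A *wire* is the stress $(v_i-y_j)^2$, where $j=i$ or $j$ is adjacent to $i$. It forces two slots to be equal.

A *pin* at node $i$ uses a spare neighbor $j$. For $r_i=1$, it is
$$\mathcal P_{ij}=(v_i-y_i-y_j)^2+(v_j-y_i+y_j)^2 .$$
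The terms in $y_iy_j$ cancel, so this is a stress. It vanishes exactly when $y_j=v_i-y_i$ and $v_j=2y_i-v_i$. If $|v_i|=|y_i|\ne0$ and their cosine is $c$, then
$$|v_j|^2=(5-4c)|y_i|^2,\qquad|y_j|^2=(2-2c)|y_i|^2 .$$
For any $c_0\in(-1,1)$, the ratio $r_j^2=2+1/(2-2c_0)$ therefore imposes exactly the equation $\langle v_i,y_i\rangle=c_0|y_i|^2$. For general $r_i$, replace $v_i$ by $v_i/r_i$. A pin and the ratio at $i$ together prescribe the Gram matrix of $(v_i,y_i)$ up to scale.

An *in-line pin* on a path $i,j,l$ with $r_i=r_l=1$ is $\mathcal P_{ij}+\mathcal P_{lj}$. It pins node $i$. It also forces $(v_l,y_l)=(v_i,y_i)$, because the map $(v_i,y_i)\mapsto(v_j,y_j)$ is invertible.

### B. Lower Bounds

Since a node has two slots, two vectors can cross at it, and a pin there prescribes their angle. Many crossings then force a high dimension.

**Lemma 6.** Let $\mathcal F$ be a graph without isolated nodes. Let $S_1,\dots,S_m$ be connected node sets, with each node in at most two of them and with $e\ge1$ intersecting pairs. If $\mathcal G$ contains a subdivision of $\mathcal F$ in which every edge becomes a path of length at least six, then $\tau(\mathcal G)\ge e/(2m)$.

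*Proof.* We may assume that the intersection graph of the sets is connected, by passing to a component with the most edges per set. We construct a stress that carries one vector $x_a$ throughout each $S_a$. At a node of $\mathcal F$ lying only in $S_a$, wire the two slots together and label them $x_a$. At a node of $S_a\cap S_b$, the slots are labeled $x_a$ and $x_b$, in an order fixed in step 2.

1. For each intersecting pair, choose a node $i\in S_a\cap S_b$ and a subdivided edge starting $i,j,l$. Place an in-line pin there with cosine $c_{ab}$, and treat $l$ as the end of that path from now on. Distinct pairs use distinct nodes $i$, so every path retains length at least two.
2. Choose a spanning forest of each induced graph $\mathcal F[S_a\cap S_b]$. Along the paths of its edges, join consecutive nodes $i,j$ by both wires $(v_i-y_j)^2$ and $(v_j-y_i)^2$. These transmit both vectors and swap their order. Choose the order at one node of each tree and propagate it. No conflict arises in a forest.
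3. Consider each edge whose ends have exactly one set $S_a$ in common. Wire together all slots of the interior nodes of its path, and wire them to the slot labeled $x_a$ at each end. This is possible for either end slot, since both slots of the adjacent interior node are available.

All ratios are one, except at the middle nodes of the pins. Since $S_a$ is connected, all slots labeled $x_a$ are forced to agree. The equilibria thus correspond exactly to vectors $x_1,\dots,x_m$ of a common nonzero length whose intersecting pairs have cosines $c_{ab}$.

For every $c\in(-1/m,1/m)^e$ such vectors exist. Indeed, filling the remaining Gram entries with ones on the diagonal and zeros elsewhere gives a diagonally dominant matrix. If $2Tm<e$, the polynomial map $(\mathbb R^{2T})^m\to\mathbb R^e$ that lists these inner products has an image of measure zero. Choose $c$ outside this image and apply Lm. 5. ∎

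To obtain long paths, we adapt an idea of Korhonen [22], who sparsifies a graph repeatedly after contracting distant balls.

**Lemma 7.** For all sufficiently large $k$, a graph of treewidth $k$ contains a subdivision of a connected graph of treewidth $\tilde\Omega(k)$ in which every edge becomes a path of length at least twelve.

*Proof.* By Lm. 2(1), pass to a subgraph of maximum degree at most three. Color its nodes with a bounded number of colors so that nodes of the same color are at distance greater than $22$.

Process the colors in turn. In the current subgraph, contract the balls of radius $11$ around the remaining nodes of the current color. These balls are disjoint and of bounded size. Expanding the bags of a tree decomposition shows that the treewidth drops by at most a constant factor. Apply Lm. 2(1) to the contracted graph. Then undo the contractions, keeping in each ball only a minimal tree joining the ends of its at most three surviving edges. The new subgraph has the sparsified graph as a minor, and it has at most one node of degree three in each ball.

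After all colors are processed, the treewidth is still $\tilde\Omega(k)$. Any two nodes of degree three are now at distance at least twelve, since otherwise both lay in one ball in some round. Take a block of maximum treewidth. For large $k$ this treewidth is at least three, so the block is a subdivision of a loopless cubic multigraph. Suppressing the nodes of degree two and discarding parallel edges preserves that treewidth and gives the required graph. ∎

**Proposition 2.** Let $k\ge2$.

1. Every graph of treewidth $k$ has $\tau=\tilde\Omega(\sqrt k)$.
2. Every planar graph of treewidth $k$ has $\tau=\Omega(k)$.
3. Some graph of treewidth $k$ has $\tau=k+1$.

*Proof.* In parts 1 and 2 we may assume that $k$ is large.

1) Take the graph from Lm. 7, and in it take $m=\tilde\Omega(\sqrt k)$ sets as in Lm. 2(2). For each disjoint pair, fix an edge joining the two sets. Keep each set independently with probability $1/2$. Call a pair *good* if both sets are kept and either they intersect or their fixed edge meets no other kept set. The fixed edge meets at most two other sets, so each pair is good with probability at least $1/16$. Some outcome therefore has at least $m(m-1)/32$ good pairs.

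Subdivide every edge once. Add its midpoint to each kept set containing both ends. For each good disjoint pair, add the midpoint of its fixed edge to both sets. The kept sets remain connected, each node lies in at most two of them, and all good pairs now intersect. A path of length at least twelve splits into two of length at least six. Hence Lm. 6 gives $\tau\ge(m-1)/64$.

2) A wall with $h$ rows has maximum degree three and lies in an $h\times2h$ grid. It has $h$ disjoint horizontal paths and $h$ disjoint vertical paths, and each horizontal path meets each vertical one. Replacing its edges by paths of length six gives a subgraph of the $12h\times12h$ grid. By Lm. 2(3), this subgraph is a minor of $\mathcal G$ for some $h=\Omega(k)$. A minor of maximum degree three is present as a subdivision. Lm. 6, with $m=2h$ and $e=h^2$, gives $\tau\ge h/4$.

3) Start with the complete graph on $k+1$ nodes, with all ratios one. Pin each node at cosine zero, using a new leaf. For every pair of slots at distinct nodes $a,b$, add a new path $a,i,l,j,b$ with ratios one. Wire the first slot to $v_i=y_i=v_l$ and the second to $y_j=v_j=y_l$. Pin $l$ at cosine zero with another new leaf.

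Adding leaves, and paths between adjacent nodes, preserves treewidth $k\ge2$. The equilibria correspond to $2k+2$ orthogonal vectors of equal nonzero length. Lm. 5 gives $\tau>k$, and Prop. 1 gives equality. ∎

**Corollary 1.** A family of topologies has bounded exactness period if and only if it has bounded treewidth.

**Remark 2.** By Prop. 1, the complete graph on $k+1$ nodes has $\tau=O(\sqrt k)$. The exponent in Prop. 2(1) is therefore optimal.

## V. Exactness for Time-Invariant Subsystems

**Proposition 3.** The equality $\gamma_1=\gamma_{\rm LMI}$ holds for every scalar instance on $\mathcal G$ if and only if every component of $\mathcal G$ has at most four nodes or is a tree with any number of pendant triangles attached.

*Proof.* Let $c(B)$ be the number of cut nodes of $\mathcal G$ in a block $B$. The stated condition is equivalent to
$$|B|+c(B)\le4\quad\text{for every block }B, \tag{6}$$
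and it is inherited by subgraphs.

*Sufficiency.* Take the stress and an equilibrium from Lm. 4. Delete the nodes where the equilibrium vanishes, and pass to one component. It suffices to find an equilibrium in $\mathbb R^2$ there, since it extends by zero.

We first write $\mathcal E=\sum_B\mathcal E_B$, where $\mathcal E_B\ge0$ involves only the slots of $B$. This is the standard splitting of [23]. For a leaf block with cut node $i$, let $\xi=(v_i,y_i)$, and let $q(x,\xi)$ collect the terms involving its other slots $x$. Since $\mathcal E\ge0$, the function $\mu(\xi)=\min_xq(x,\xi)$ is a finite quadratic form. Both $q-\mu$ and $\mathcal E-q+\mu$ are nonnegative, and we continue with the latter. The given equilibrium annihilates every $\mathcal E_B$.

On each block $B$, consider Gram matrices with range in $\ker\mathcal E_B$, and impose:

- the $|B|$ ratio equations;
- at each cut node $i$, the equation $\langle v_i,y_i\rangle=\sigma_i|y_i|^2$, with $\sigma_i$ taken from the given equilibrium;
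- the normalization $|y_j|^2=1$ at any one chosen node $j$.

A multiple of the given equilibrium solves these equations. By (6) there are at most five of them, so Lm. 1 gives a solution in $\mathbb R^2$.

Start with such a solution on one block and proceed outward, normalizing each new block at its attaching cut node $i$. The pair $(v_i,y_i)$ already placed has a Gram matrix that is a nonnegative multiple of the new one. Scaling the new solution, possibly by zero, and applying an orthogonal map makes the pairs agree. The result is an equilibrium in $\mathbb R^2$.

*Necessity.* If (6) fails, either a triangular block has two cut nodes, or a component with at least five nodes contains a cycle of length at least four. Hence $\mathcal G$ contains one of the following subgraphs:

- (a) a triangle with pendant edges at two of its nodes;
- (b) a four-cycle with a pendant edge;
- (c) a cycle of length at least five.

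For each, we give a stress whose zeros are parametrized by three vectors $x_1,x_2,x_3$. We read all ratios and pins from the configuration in which these vectors are orthonormal, so an equilibrium exists. We then show that in every equilibrium they are orthogonal and of equal length. Lm. 5 then gives $\tau>1$.

For (a), use $|v-Oy|^2$ on the triangle, where $O=I-\frac23\mathbf 1\mathbf 1^\top$. This is a stress because $O$ is orthogonal. Its zeros are
$$y_1=x_1,\quad y_2=x_2,\quad y_3=3x_3-x_1-x_2,\quad v_i=y_i-2x_3 .$$
Pin nodes $1$ and $2$. This forces $|x_1|=|x_2|=|x_3|$ and $x_3\perp x_1,x_2$. The ratio at node $3$ reads
$$11\big(|x_3|^2+|x_1+x_2|^2\big)=3\big(9|x_3|^2+|x_1+x_2|^2\big).$$
Thus $|x_1+x_2|^2=2|x_3|^2$, and $x_1\perp x_2$.

For (b) and (c), label the cycle $a,b,0,1,\dots,\ell$, where $\ell\ge1$, and put
$$\begin{aligned}\mathcal E={}&2(v_a-y_a-y_b)^2+(v_0-y_a+y_b-y_0)^2+(v_b-y_a+y_b+y_0)^2\\&+\sum_{h=1}^{\ell}\big[(v_{h-1}+y_a-y_h)^2+(v_h-y_a-y_h)^2\big].\end{aligned}$$
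All products of distinct $y$-slots cancel, as do the products $v_hy_a$ for $0\le h<\ell$. So $\mathcal E$ is a stress on the cycle. Its zeros are
$$\begin{aligned}y_a&=x_1,&v_a&=x_1+x_3,\\y_b&=x_3,&v_b&=4x_1-x_2-2x_3,\\y_0&=x_2-3x_1+x_3,&v_0&=x_2-2x_1,\\y_h&=x_2+(2h-3)x_1,&v_h&=x_2+(2h-2)x_1\qquad(h\ge1).\end{aligned}$$

In case (b), where $\ell=1$, place the pendant edge at node $1$ and pin that node. This forces $|x_1|=|x_2|$ and $x_1\perp x_2$. In case (c), the ratios at nodes $1$ and $2$ give the same conclusion, since they read
$$|x_2|^2-|x_1|^2+2\langle x_1,x_2\rangle=0,\qquad3(|x_2|^2-|x_1|^2)+2\langle x_1,x_2\rangle=0 .$$

Now let $L=|x_3|^2-|x_1|^2$ and $P_j=\langle x_j,x_3\rangle$. The ratios $r_a^2=2$, $r_0^2=5/11$ and $r_b^2=21$ give
$$L+2P_1=0,\qquad L-6P_1+2P_2=0,\qquad17L+16P_1-4P_2=0 .$$
The first two equations give $P_1=-L/2$ and $P_2=-2L$. The third then gives $L=0$. ∎

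## VI. Applications

### A. Co-Design and DC Microgrids

Props. 1 and 3 hold for every interconnection matrix on $\mathcal G$, so they also hold after optimizing over any set of such matrices. Fix the supply rates, and restrict the gain-minimizing LMI of [1, Prop. 4] to a topology $\mathcal G$. It then solves the minimax design problem against $T$-admissible subsystems exactly, for every $T$ in Prop. 1. For scalar ports on the graphs of Prop. 3, the same holds against LTI subsystems.

In a discrete-time model with the structure of the microgrid in [1], each generator has two interconnection inputs and two outputs. If all lines and communication links lie in one tree, period four suffices for any number of generators. If they form a ring, or any graph of treewidth two, period six suffices.

These worst cases range over all subsystems with the given supply rates. A particular known generator model may perform better than the certificate. The data-driven global LMI of [1] also treats the input matrices as uncertain, and that further uncertainty is not covered here.

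### B. A Ring With an Infinite Gap

Take six nodes with $s_i=u_i^2-y_i^2$ and indices modulo six. For odd $i$, put $h_i=(2y_i-y_{i+1})/\sqrt3$ and
$$(My)_i=\tfrac12(y_{i-1}+h_i),\qquad(My)_{i+1}=\tfrac1{\sqrt3}(y_i+y_{i+1}).$$
Expanding gives
$$|y|^2-|My|^2=\tfrac14\sum_{i\text{ odd}}|y_{i-1}-h_i|^2 .$$
A nonzero configuration is therefore feasible with $w=0$ exactly when, for all odd $i$,
$$h_i=y_{i-1},\qquad|h_i|=|y_i|,\qquad|y_i+y_{i+1}|^2=3|y_{i+1}|^2 .$$
The last two equations are equivalent to $|y_i|^2=|y_{i+1}|^2=2\langle y_i,y_{i+1}\rangle$. Together with the first, they say that $y_2,y_4,y_6$ are orthogonal and of equal length, and that $y_i=(\sqrt3y_{i-1}+y_{i+1})/2$ for odd $i$.

Such a configuration exists in $\mathbb R^3$ but not in $\mathbb R^2$. By Lm. 3,
$$\gamma_1<\infty=\gamma_2=\gamma_{\rm LMI}.$$
On this ring, all admissible LTI subsystems obey one finite gain bound, but the LMI is infeasible and subsystems of period two make the gain infinite.

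## VII. Conclusion

For scalar ports, treewidth determines, to within a square up to logarithmic factors, the period needed to attain the dissipativity-based gain bound. The upper bound extends to vector ports. The topologies on which scalar LTI subsystems always suffice can be recognized from their blocks. Three questions remain open: the corresponding classification for directed topologies, the size of the gap below the exactness period, and whether the logarithmic factor in Prop. 2(1) can be removed.

## References

[1] S. Welikala, Z. Song, H. Lin, and P. J. Antsaklis, "Model-based and data-driven hierarchical control and topology co-design for robust networked systems," arXiv:2606.11596, 2026.

[2] P. Moylan and D. Hill, "Stability criteria for large-scale systems," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[3] M. Arcak, C. Meissen, and A. Packard, *Networks of Dissipative Systems*. Springer, 2016.

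[4] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[5] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[6] H. Bercovici, C. Foias, P. Khargonekar, and A. Tannenbaum, "On a lifting theorem for the structured singular value," *J. Math. Anal. Appl.*, vol. 187, 1994.

[7] A. Packard and J. Doyle, "The complex structured singular value," *Automatica*, vol. 29, 1993.

[8] O. Troeng, "Five-full-block structured singular values of real matrices equal their upper bounds," arXiv:2007.05222, 2020.

[9] M. Colombino and R. S. Smith, "A convex characterization of robust stability for positive and positively dominated linear systems," arXiv:1508.04983, 2015.

[10] A. Berman and D. Hershkowitz, "Matrix diagonal stability and its implications," *SIAM J. Algebraic Discrete Methods*, vol. 4, 1983.

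[11] M. Arcak, "Diagonal stability on cactus graphs and application to network stability analysis," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[12] M. S. Andersen, S. Khoshfetrat Pakazad, A. Hansson, and A. Rantzer, "Robust stability analysis of sparsely interconnected uncertain systems," arXiv:1311.2602, 2013.

[13] M. Laurent and A. Varvitsiotis, "A new graph parameter related to bounded rank positive semidefinite matrix completions," *Math. Program.*, vol. 145, 2014.

[14] M. E.-Nagy, M. Laurent, and A. Varvitsiotis, "Forbidden minor characterizations for low-rank optimal solutions to semidefinite programs over the elliptope," arXiv:1205.2040, 2012.

[15] M. Belk and R. Connelly, "Realizability of graphs," *Discrete Comput. Geom.*, vol. 37, 2007.

[16] M. Kojima, S. Kim, and N. Arima, "Local-to-global exactness of SDP relaxations for sparse QCQPs," arXiv:2606.21823, 2026.

[17] A. I. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

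[18] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[19] C. Chekuri and J. Chuzhoy, "Degree-3 treewidth sparsifiers," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2015.

[20] M. Hatzel, P. Komosa, M. Pilipczuk, and M. Sorge, "Constant congestion brambles," *Discrete Math. Theor. Comput. Sci.*, vol. 24, 2022.

[21] N. Robertson, P. Seymour, and R. Thomas, "Quickly excluding a planar graph," *J. Combin. Theory Ser. B*, vol. 62, 1994.

[22] T. Korhonen, "Grid induced minor theorem in graphs of small degree," *J. Combin. Theory Ser. B*, vol. 160, 2023.

[23] J. Agler, J. W. Helton, S. McCullough, and L. Rodman, "Positive semidefinite matrices with a given sparsity pattern," *Linear Algebra Appl.*, vol. 107, 1988.
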